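# Minimax rates for natural mediation effects under case-cohort sampling with unknown sampling probabilities and correctly specified regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study natural mediation effects in a randomized trial where the mediator is measured on all cases and on a random subset of non-cases. The probability of sampling a non-case is an unknown $\gamma$-Hölder function of $d$ covariates, common to both arms. The conditional law of the mediator is $\kappa$-Hölder in the covariates. We assume correct linear models for the full-data nuisance functions, a smooth phase-one density, and a smooth regression of the influence function on the phase-one data. Multiple robustness suggests that root-$n$ estimation should then be possible for all $\gamma$ and $\kappa$. We show that it is not. We construct an estimator with error of order $n^{-\min(1/2,\rho)}$, where
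$$
\rho=\frac{2(\gamma+\kappa)}{d+2(\gamma+\kappa)}\left\{1+\frac{d}{d+2\kappa+2\min(\gamma,\kappa)}\right\}.
$$
No estimator has a faster worst-case rate, even when the mediator has five levels and none of these regressions depends on the covariates. The root-$n$ threshold is $\gamma=d/6$ when $\kappa=0$, and $\gamma+\kappa=(\sqrt2-1)d/2$ when $\kappa\ge\gamma$. If $\rho>1/2$, a version of our estimator is asymptotically linear with the nonparametric efficient influence function.

## 1 Introduction

Immune responses in vaccine trials are often measured on every case but only on a sample of the other participants. Benkeser, Díaz and Ran (2021), hereafter BDR, developed one-step estimators of natural mediation effects for this design. Their estimating equation remains valid under wrong sampling probabilities if the full-data nuisance functions and one further regression are correct. This further regression is the mean of the full-data influence function given the variables observed on everyone.

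BDR point out a circularity in their Appendix B. The full-data nuisance functions are learned by inverse weighting, so they depend on the sampling probabilities after all. Their Appendix C avoids the weights by estimating the conditional density of the mediator, which is cumbersome for a continuous mediator. This leaves a question. If every regression in the estimating equation follows a known simple model, can some estimator do without assumptions on both the sampling probabilities and the mediator density?

The general theory of two-phase designs (Robins et al., 1994; Rose and van der Laan, 2011; Hejazi et al., 2021) does not settle this. Qiu et al. (2026) stress that remainder conditions do not ensure that the nuisance functions can be learned. Levis et al. (2025) work with the conditional density of the missing variable, and the mediation analysis of Deng et al. (2026) takes the sampling probabilities as known.

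The closest lower bounds concern a mean with data missing at random. Robins and Ritov (1997) ruled out uniform consistency when both the missingness probability and the regression are unrestricted. Robins et al. (2009) obtained the bound $n^{-2\sigma/(d+2\sigma)}$ when their smoothness indices sum to $\sigma<d/2$. Balakrishnan et al. (2023) and Bonvini et al. (2024) give bounds in terms of the errors of initial estimates. These obstacles disappear if the regression follows a known linear model, because it can then be fitted on the complete records. We know of no lower bound for the situation that BDR describe, in which the variable being regressed contains unknown functions.

In this work we answer the question negatively and find the exact rate. The lower bound holds even if all of BDR's regressions, other than the sampling probability, are free of the covariates. It uses perturbations at two spatial scales. The matching estimator weights each case by the sampling indicators of nearby non-cases. It allows continuous mediators and attains the rate without estimating the sampling probability or the mediator density.

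## 2 Background

### 2.1 Natural mediation effects under case-cohort sampling

The full data are $X=(W,A,S,Y)\sim P_X$. Here $W\in[0,1]^d$ is a covariate vector, $A$ is a Bernoulli$(1/2)$ assignment independent of $W$, $S$ is a mediator and $Y$ is a binary outcome. There is no censoring. The phase-one data $V=(W,A,Y)$ have density $f(w,a,y)$. We observe $n$ independent copies of $O=(V,R,RS)\sim P$, where
$$
P(R=1\mid X)=g_R(V):=Y+(1-Y)\pi(W)
$$
and $\pi$ is unknown.

Let $r(w,\cdot)$ be the density of the law of $S$ given $W=w,A=0$ with respect to its law given $W=w,A=1$. Define
$$
Q(w,s):=E(Y\mid W=w,S=s,A=1),\qquad \mu(w):=E\{Q(W,S)\mid W=w,A=0\}.
$$
The target is $\psi:=E\{\mu(W)\}$, which is BDR's $\psi(1,0)$. Under the usual causal assumptions it equals $E\{Y(1,S(0))\}$. The other two risks in the natural direct and indirect effects are arm-specific means of $Y$. Put
$$
\varphi(X):=2A\,r\,(Y-Q)+2(1-A)(Q-\mu),\qquad m(V):=E\{\varphi(X)\mid V\}.
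$$
The full-data efficient influence function is $\varphi+\mu-\psi$ (Tchetgen Tchetgen and Shpitser, 2012). Its observed-data version, given by BDR, is
$$
D(P)=\frac{R}{g_R}\varphi+\Big(1-\frac R{g_R}\Big)m+\mu-\psi .
$$
Apart from $g_R$, every regression in BDR's two main estimators is a simple function of $Q$, $r$, $\mu$, $m$ and $E\{Q(W,S)\mid V\}$.

### 2.2 A model with correctly specified regressions

We write $\|\cdot\|_{C^\nu}$ for the Hölder norm of order $\nu$ on $[0,1]^d$. Order 1 means Lipschitz. Order 0 means the supremum norm, with no continuity required.

Fix two finite vectors of known features. The coordinates of $e(w)$ are linearly independent $C^\infty$ functions and include the constant 1. Each coordinate of $b(w,s)$ is a $C^\infty$ function of $w$ times a bounded measurable function of $s$. Fix $L\ge20$ and $\gamma,\kappa\ge0$. The model $\mathcal M(\gamma,\kappa)$ consists of the distributions that satisfy the following conditions for all $a,y\in\{0,1\}$.

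- **M1** $Q=\alpha_0^\top b$, $r=\beta_0^\top b$ and $\mu=\eta_0^\top e$, with $|\alpha_0|,|\beta_0|,|\eta_0|\le L$. The eigenvalues of $E(A\,bb^\top)$ are at least $1/L$.
- **M2** $f(\cdot,a,y)\ge1/L$, $\|f(\cdot,a,y)\|_{C^d}\le L$ and $\|m(\cdot,a,y)\|_{C^d}\le L$.
- **M3** $\pi\ge1/L$ and $\|\pi\|_{C^\gamma}\le L$.
- **M4** $\|E\{\chi(S)\mid W=\cdot,A=a,Y=y\}\|_{C^\kappa}\le L$ for every measurable $\chi$ with $|\chi|\le1$.

Thus $\gamma=0$ imposes only positivity on the sampling probability, and $\kappa=0$ makes M4 vacuous.

For the lower bound, let $S\in\{1,\dots,5\}$, let $b$ consist of the five indicators, and let $e=1$. With these features, let $\mathcal M_0(\gamma,\kappa)$ be the submodel in which:

- $W$ is uniform and independent of $(A,Y)$;
- $P(Y=1\mid A=1)=1/2$ and $P(Y=1\mid A=0)=3/4$;
- none of $Q$, $r$, $\mu$, $m$ and $E\{Q(W,S)\mid V\}$ depends on $w$.

In $\mathcal M_0$ the law of $V$ is known, and all these regressions are described by finitely many numbers.

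We use the notation
$$
\sigma:=\gamma+\kappa,\qquad \tau:=\kappa+\min(\gamma,\kappa),\qquad h_1:=n^{-2/(d+2\sigma)},\qquad h_2:=h_1^{d/(d+2\tau)}.
$$
With $\rho$ as in the abstract, $\epsilon:=h_1^\sigma$ and $\delta:=n^{-\rho}$, we have
$$
\epsilon=h_1^{-d/2}/n,\qquad \epsilon h_2^\tau=h_2^{-d/2}/n,\qquad \delta=\epsilon h_2^\sigma. \tag{1}
$$

## 3 Methods

### 3.1 A lower bound for all estimators

**Theorem 1.** *There is $c>0$, depending only on $d,\gamma,\kappa$, with the following properties.*

*(a) For all sufficiently large $n$,*
$$
\inf_{\hat\psi}\sup_{P\in\mathcal M_0(\gamma,\kappa)}E|\hat\psi-\psi|\ge c\,n^{-\min(1/2,\rho)}.
$$

*(b) For all $n$ and all $\zeta\in(0,1]$, the minimax risk over $\{P\in\mathcal M_0(0,0):\|\pi-1/2\|_\infty\le\zeta\}$ is at least $c\zeta^2$.*

The proof is in Appendix A. At $\gamma=\kappa=0$, part (a) rules out uniform consistency. Part (b) describes an analyst whose only knowledge of $\pi$ is an initial estimate, here $1/2$, with error at most $\zeta$. Uniform root-$n$ estimation then requires $\zeta=O(n^{-1/4})$, although the model for $m$ is correct and finite-dimensional. This does not contradict the multiple robustness of $D(P)$. It shows that correct models do not guarantee the consistent nuisance estimates on which that robustness relies.

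The idea of the proof is as follows. Suppose $\pi$ and the mediator law oscillate together as $w$ varies. The sampled non-cases are then unrepresentative by some amount $t$. We arrange that this moves $Q$ and $r$ by order $t$ and moves $\psi$ by order $t^2$, while all the regressions stay constant in $w$.

Oscillations at scale $h_1$ conceal a change in $t$ of order $\epsilon$. Further oscillations at scale $h_2$, present under both hypotheses, place $t$ at order $h_2^\sigma$, where $t^2$ is more sensitive to that change. These further oscillations reveal some information about $t$, which limits $h_2$. The separation in $\psi$ is of order $\epsilon h_2^\sigma=\delta$.

### 3.2 An estimator that attains the bound

We describe the estimator for $0<\sigma\le2d/9$. If $\sigma=0$, a constant estimator attains the rate. If $\sigma>2d/9$, we first scale $(\gamma,\kappa)$ down so that $\sigma=2d/9$. This only enlarges the model, up to a change in $L$, and the resulting exponent satisfies $\rho\ge88/169>1/2$.

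Let $\Pi_j$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $d$ on each dyadic cube of side $2^{-j}$. Let $K_j$ be its kernel. Set $h_3:=n^{-2(1-\rho)/d}$ and $j_l:=\lfloor\log_2(1/h_l)\rfloor$ for $l=1,2,3$. By (1), $j_3\le j_2\le j_1$, and $j_3=j_2$ when $\kappa\ge\gamma$. For a function $\phi$ of the full data, define
$$
\mathbb U_j\phi:=\frac1{n(n-1)}\sum_{i\ne k}K_j(W_i,W_k)(1-Y_k)\{Y_iR_k+(1-Y_i)R_i\}\phi(X_i).
$$
This uses $\phi(X_i)$ only when $R_i=1$. A non-case enters if it was sampled, and a case enters if its neighboring non-case was sampled. Cases and non-cases therefore receive nearly the same expected weight,
$$
\omega(w):=\pi(w)p(w),\qquad\text{where } p(w):=f(w,0,0)+f(w,1,0).
$$
A weight that depends only on $W$ leaves $Q$, $r$ and $\mu$ unchanged.

Let $\theta=(\alpha,\beta,\eta)$ range over the product $\Theta$ of three closed balls of radius $L+1$ about the origin, and let $\theta_0=(\alpha_0,\beta_0,\eta_0)$. Let $\varphi_\theta$ be $\varphi$ with $(Q,r,\mu)$ replaced by $(\alpha^\top b,\beta^\top b,\eta^\top e)$. Put $\Phi_\theta:=e\,\varphi_\theta$.

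**Step 1: initial fit.** Let $\hat\theta$ minimize $|\mathbb U_{j_1}\Psi_\theta|$ over $\Theta$, where
$$
\Psi_\theta:=\big(A\,b\,(Y-\alpha^\top b),\ \ b\,(1-A-A\beta^\top b),\ \ (1-A)\,e\,(\alpha^\top b-\eta^\top e)\big).
$$

**Step 2: refinement among the cases.** Define
$$
T:=\sum_{j=j_3+1}^{j_2}\lambda_j(\Pi_j-\Pi_{j-1}),\qquad \lambda_j:=(j_2+1-j)^2\,2^{-2j\gamma},
$$
and write $T(w,w')$ for its kernel. Let $\tilde\theta=(\tilde\alpha,\tilde\beta,\tilde\eta)$ minimize over $\Theta$
$$
\frac1{n(n-1)}\sum_{i\ne k}Y_iY_k\,T(W_i,W_k)\,\Phi_\theta(X_i)^\top\Phi_\theta(X_k)+h_2^{2\sigma}|\theta-\hat\theta|^2. \tag{2}
$$

**Step 3: final fit.** Take nonrandom functions $v_n(w)$ and $m_n(w,a)$ that are constant in $w$ on the dyadic cubes of side $2^{-j_3}$. We require $1/L'\le v_n\le L'$ and $|m_n|\le L'$ for a fixed $L'$. The choice $v_n=1$, $m_n=0$ suffices for the rate. For a function $\phi$ of $(W,A)$, define
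$$
\mathbb V_j\phi:=\frac1{n(n-1)}\sum_{i\ne k}K_j(W_i,W_k)(1-Y_i)(1-Y_k)(R_k-R_i)\phi(W_i,A_i).
$$
Let $\eta^+$ minimize, over $|\eta|\le L+1$, the norm of
$$
M_n(\eta):=\mathbb U_{j_3}\big(v_n\Phi_{(\tilde\alpha,\tilde\beta,\eta)}\big)+\mathbb V_{j_3}(v_nm_ne).
$$
The estimator is $\psi_n^+:=n^{-1}\sum_{i=1}^ne(W_i)^\top\eta^+$.

**Theorem 2.** *Fix any features $b,e$ as in Section 2.2.*

*(a) There is a constant $C$ such that, for all $n\ge2$,*
$$
\sup_{P\in\mathcal M(\gamma,\kappa)}E|\psi_n^+-\psi|\le C\,n^{-\min(1/2,\rho)}.
$$

*(b) Suppose $\rho>1/2$ and fix $P\in\mathcal M(\gamma,\kappa)$. If $v_n\to1/\omega$ and $m_n(\cdot,a)\to m(\cdot,a,0)$ in $L^2$ for $a=0,1$, then*
$$
\psi_n^+-\psi=n^{-1}\sum_{i=1}^nD(P)(O_i)+o_{\rm p}(n^{-1/2}).
$$

The proof is in Appendix B. Part (b) gives the same Normal limit as BDR's theorems, and it needs no rate for $v_n$ or $m_n$. These functions can be computed from $\lfloor n^{1/2}\rfloor$ held-out observations, with the theorem applied conditionally to the rest. Indeed, $\omega$ is the subdensity of $W$ among sampled non-cases, and $m(\cdot,\cdot,0)$ is the regression of $\varphi$ among them. Truncated histograms on a slowly refined partition are consistent for both, with $\varphi$ estimated by Step 1 on the held-out data.

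Step 2 uses the fact that the regression of $\varphi_\theta$ among the cases is smooth at the true parameter. The first term of (2) measures its roughness, in the manner of the minimum distance criterion of Lavergne and Patilea (2013). When $\kappa\ge\gamma$ we have $T=0$ and the step does nothing. When $\kappa<\gamma$, our proof without this step gives only the smaller exponent obtained by replacing $\tau$ with $\sigma$.

Combining the two theorems and solving $\rho\ge1/2$ gives the following.

**Corollary 1.** *The minimax rate over $\mathcal M_0(\gamma,\kappa)$, and over any $\mathcal M(\gamma,\kappa)$ containing it, is $n^{-\min(1/2,\rho)}$. It equals $n^{-1/2}$ exactly in the following cases.*

| Regime | $\rho$ | Root-$n$ rate if and only if |
|---|---|---|
| $\kappa=0$ | $\dfrac{4\gamma}{d+2\gamma}$ | $\gamma\ge d/6$ |
| $0<\kappa<\gamma$ | $\dfrac{4\sigma(d+2\kappa)}{(d+2\sigma)(d+4\kappa)}$ | $\sigma\ge\dfrac{d(d+4\kappa)}{6d+8\kappa}$ |
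| $\kappa\ge\gamma$ | $1-\dfrac{d^2}{(d+2\sigma)^2}$ | $\sigma\ge\dfrac{(\sqrt2-1)d}{2}$ |

## 4 Practical considerations

First, the slow rates do not arise when the sampling probabilities are known, as they were in the COVID-19 trials that motivated BDR. They concern studies in which the selection of non-cases depends on continuous covariates in an unknown way.

Second, the two kinds of smoothness are not interchangeable. With a Lipschitz sampling probability and $\kappa=0$, root-$n$ estimation is possible exactly for $d\le6$. With a Lipschitz mediator law and $\gamma=0$, it is possible exactly for $d\le4$. The latter case bears on BDR's Appendix C. An analyst who assumes only positivity of $\pi$ needs some assumption beyond correct regressions, such as smoothness of the mediator law. That law does not, however, have to be estimated.

Third, the lower bound applies to the effects that are usually reported. In $\mathcal M_0$, the indirect effect is $1/(2\psi)$, the direct effect is $4\psi/3$, and the proportion mediated is $1-\log(4\psi/3)/\log(2/3)$. Our proof compares two values of $\psi$ near $5/9$, where each of these functions has a nonzero derivative.

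## 5 Discussion

The outcome regression and the density ratio $r$ condition on the mediator, so they cannot be recovered by unweighted regression on the complete records. Our results measure the cost of this under M1–M4. The lower bound also holds in every model containing $\mathcal M_0$. This includes nonparametric regression models, logistic models saturated in a five-level mediator, and models that allow censoring or arm-specific sampling.

The upper bound is more restricted. It uses linear models, known smoothness indices and a sampling probability common to both arms. We have not determined the rate for nonparametric $Q$ and $r$, or for unrelated unknown sampling probabilities in the two arms. We have also not studied rare outcomes or finite-sample performance.

## Supporting Information

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Constants $C$ may change between lines. They do not depend on $n$ or $P$.

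## A. Proof of the lower bound

We first construct distributions whose mediator law varies with $w$ while their regressions do not. For $x\in\mathbb R^5$ with distinct coordinates, let $z_s(x):=\prod_{s'\ne s}(x_s-x_{s'})^{-1}$. Fourth divided differences annihilate cubic polynomials, so
$$
\sum_{s=1}^5z_s(x)x_s^k=0,\qquad k=0,1,2,3. \tag{3}
$$
For $t$ near zero, the implicit function theorem gives a smooth curve $t\mapsto Q_t\in(0,1)^5$ satisfying
$$
Q_t(s)=\frac s6+\frac52\,t\,z_t(s)Q_t(s)\{1-Q_t(s)\},\qquad z_t(s):=z_s(Q_t). \tag{4}
$$
The theorem applies because the Jacobian with respect to $Q_t$ is the identity at $t=0$.

Given functions $U$ and $\pi$ of $w$, define $P_{t,U,\pi}$ as follows. The law of $V$ is the one prescribed in $\mathcal M_0$, and non-cases are sampled with probability $\pi$. In both arms, $P(S=s\mid W=w,A,Y=y)=q_y(s\mid w)$, where
$$
\begin{aligned}
q_1(s\mid w)&:=\frac s{15}+U(w)z_t(s)Q_t(s),\\
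q_0(s\mid w)&:=\frac{6-s}{15}+\{U(w)-t\}z_t(s)\{1-Q_t(s)\}.
\end{aligned}
$$

**Lemma 1.** *There is $c_0>0$ such that $P_{t,U,\pi}\in\mathcal M_0(\gamma,\kappa)$ whenever $|t|$, $\|U\|_{C^\kappa}$ and $\|\pi-1/2\|_{C^\gamma}$ are at most $c_0$. Its target parameter $\psi_t$ depends only on $t$, and*
$$
\psi_t-\psi_{t'}\ge c_0(t'^2-t^2)\qquad\text{for }0\le t\le t'\le c_0.
$$

*Proof.* By (3), $q_0$ and $q_1$ sum to one. They are bounded away from zero for small $c_0$. Equation (4) says that $(1-Q_t)q_1=Q_tq_0$. The mediator law is $(q_1+q_0)/2$ in arm 1 and $(3q_1+q_0)/4$ in arm 0. Hence
$$
Q(w,s)=\frac{q_1}{q_0+q_1}=Q_t(s),\qquad r(w,s)=\frac12+Q_t(s).
$$
By (3), the conditional mean given $V$ of any quadratic polynomial in $Q_t(S)$ does not involve $U$. It follows that $E(Q\mid V)$, $\mu$ and $m$ are free of $w$.

We have $f\ge1/8$, $|m|\le3$, and $P(A=1,S=s)\ge1/20$ for small $c_0$. Thus M1 and M2 hold. Conditions M3 and M4 follow from the bounds on $\pi$ and $U$.

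Using (3) again,
$$
\psi_t=E(rY\mid A=1)=\frac14+\frac15\sum_sQ_0(s)Q_t(s),
$$
where $Q_0(s)=s/6$. Equations (3) and (4) give $\sum_sQ_t(s)\{Q_t(s)-Q_0(s)\}=0$. Therefore
$$
\psi_t=\frac59-\frac15|Q_t-Q_0|^2.
$$
The derivative of $Q_t$ at zero is $\frac52z_0Q_0(1-Q_0)\ne0$. So $\psi_t$ has zero first derivative and negative second derivative at $t=0$. The last claim follows for small $c_0$. ∎

Next we randomize $U$ and $\pi$. Take a $C^\infty$ function $B$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}B(w-k)^2=1$. For the moment let $0<h_1\le h_2\le1$ be arbitrary. With independent uniform signs $\varepsilon_{lk}$, set
$$
\xi_l(w):=\sum_k\varepsilon_{lk}B(w/h_l-k),\qquad l=1,2.
$$
Then $E\xi_l(w)=0$, $E\xi_l(w)^2=1$ and $\|\xi_l\|_{C^\nu}\le C_\nu h_l^{-\nu}$. Points more than $2h_l$ apart in the maximum norm involve disjoint sets of signs.

For amplitudes $u_1,u_2,g_1,g_2\ge0$, define
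$$
U:=u_1\xi_1+u_2\xi_2,\qquad \pi_\pm:=\tfrac12(1\pm g_1\xi_1)(1+g_2\xi_2),\qquad t_\pm:=u_2g_2\pm u_1g_1.
$$
Let $\bar P_\pm$ be the law of $n$ observations from $P_{t_\pm,U,\pi_\pm}$, averaged over the signs. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Correlated sign perturbations of two nuisance functions were used by Robins et al. (2009). Bumps whose squares sum to one, and the decomposition into connected components below, appear in Aronow and Lopatto (2026). That paper and Dobriban et al. (2026) use two spatial scales to handle a rough design density. Here the design is uniform, and the second scale increases the sensitivity of the target.

**Lemma 2.** *There are $c_1,C>0$, depending only on $d$, such that if $nh_2^d$ and the four amplitudes are at most $c_1$, then*
$$
H^2(\bar P_+,\bar P_-)\le Cn^2(u_1g_1)^2\big\{h_1^d+h_2^d\,u_2^2\max(u_2,g_2)^2\big\}.
$$

*Proof.* Condition on $V_1,\dots,V_n$. Their law is the same under both mixtures and does not involve the signs. Join $i$ and $i'$ by an edge if $|W_i-W_{i'}|_\infty\le2h_2$, and call the edge short if this distance is at most $2h_1$. Both conditional laws factor over the connected components of this graph.

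The likelihood factor of one observation is $q_1(s\mid w)$ for a case, $\pi(w)q_0(s\mid w)$ for a sampled non-case, and $1-\pi(w)$ otherwise. All factors are bounded away from zero. Consider a component of size $k$, and let $\Delta$ be the largest difference between the two mixture probabilities of its at most $6^k$ outcomes. Its squared Hellinger distance is at most $C^k\Delta^2$. We bound $\Delta$ in two ways.

*Any component.* Fix an outcome. Let $G(u,g,t)$ be its mixture probability when $u_1$, $\pm g_1$ and $t_\pm$ are replaced by free variables $u$, $g$ and $t$. The derivatives of $G$ up to order two are bounded by $C^k$.

Since $\xi_1$ and $-\xi_1$ have the same law, $G(0,g,t)=G(0,-g,t)$. Integrating $\partial_u\partial_gG$ over $[0,u_1]\times[-g_1,g_1]$ therefore gives
$$
|G(u_1,g_1,t)-G(u_1,-g_1,t)|\le C^ku_1g_1.
$$
Also $t_+-t_-=2u_1g_1$. Hence
$$
\Delta\le C^ku_1g_1. \tag{5}
$$

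*A component without short edges.* The variables $\xi_1(W_i)$ are now independent, so we can average over them in each factor separately. With $t=t_\pm$, the three factors become
$$
\frac s{15}+u_2\xi_2z_tQ_t,\qquad
\frac{1+g_2\xi_2}2\Big\{\frac{6-s}{15}+u_2(\xi_2-g_2)z_t(1-Q_t)\Big\},\qquad
\frac{1-g_2\xi_2}2 .
$$
Their means over $\xi_2$ are $s/15$, $(6-s)/30$ and $1/2$ under both hypotheses.

Write the $i$th factor as its mean plus a centered term $J_{i,\pm}$. Then $|J_{i,\pm}|\le C\max(u_2,g_2)$. The variable $t$ appears only in terms multiplied by $u_2$, so $|J_{i,+}-J_{i,-}|\le Cu_2u_1g_1$.

Expand the product of the $k$ factors and average over $\xi_2$. Terms with no $J$ agree under the two hypotheses, and terms with one $J$ vanish. In each remaining term, change the factors from $J_{i,+}$ to $J_{i,-}$ one at a time. This gives $\Delta=0$ for $k=1$, and
$$
\Delta\le C^ku_1g_1u_2\max(u_2,g_2)\qquad\text{for }k\ge2. \tag{6}
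$$

It remains to count components. By Cayley's formula, the expected number of trees on $k$ vertices in the graph is at most
$$
\binom nk k^{k-2}(4h_2)^{d(k-1)}\le C^kn(nh_2^d)^{k-1}.
$$
This bounds the expected number of components of size $k$. A component with a short edge has a spanning tree containing that edge. For such components, the bound may therefore be multiplied by $k(h_1/h_2)^d$.

Use (5) for components with a short edge and (6) for the others. Squared Hellinger distance is subadditive over products. For small $c_1$, the resulting sum over $k\ge2$ is at most a constant times its first term, which is the stated bound. ∎

**Proof of Theorem 1.** The target is constant on the support of each prior. Le Cam's inequality thus bounds the minimax risk below by
$$
\tfrac12|\psi_{t_+}-\psi_{t_-}|\{1-H(\bar P_+,\bar P_-)\}.
$$
If $0\le t_-\le t_+\le c_0$, Lemma 1 gives
$$
|\psi_{t_+}-\psi_{t_-}|\ge4c_0u_1g_1u_2g_2. \tag{7}
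$$
Below, $c_2>0$ is a sufficiently small constant.

Suppose first that $\rho<1/2$. Take $h_1,h_2$ from Section 2.2 and set $u_l=c_2h_l^\kappa$ and $g_l=c_2h_l^\gamma$. Then $t_-\ge0$, and Lemma 1 applies for every choice of signs. By (1) and $\tau\le\sigma$,
$$
nh_2^d=(n\epsilon^2h_2^{2\tau})^{-1}\le(n\delta^2)^{-1}\to0.
$$
Lemma 2 and (1) now give
$$
H^2(\bar P_+,\bar P_-)\le Cc_2^4\,n^2\epsilon^2(h_1^d+h_2^{d+2\tau})=2Cc_2^4\le1/4.
$$
The right side of (7) is $4c_0c_2^4\delta$, which proves (a) in this case.

If $\rho\ge1/2$, compare $P_{t,0,1/2}$ at $t=c_0/2$ and at $t=c_0/2+c_2n^{-1/2}$. The likelihood factors are Lipschitz in $t$ and bounded below. The squared Hellinger distance between the two samples is therefore at most $Cc_2^2$. By Lemma 1, the targets differ by at least $c_0^2c_2n^{-1/2}$. This completes (a).

For (b), take $u_1=u_2=c_2$, $g_1=g_2=c_2\zeta$ and $h_1=h_2=c_2n^{-2/d}$. Both priors are supported on the stated set, and Lemma 2 gives $H^2\le1/4$. The right side of (7) is $4c_0c_2^4\zeta^2$. ∎

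## B. Proof of the upper bound and asymptotic linearity

Recall that $0<\sigma\le2d/9$. Then $\epsilon\ge n^{-4/13}$ and $\delta\ge\epsilon^2\ge n^{-8/13}$. Consequently,
$$
n^{-1/2}\le\epsilon,\qquad h_3^d\le n^{-10/13}\le\epsilon^2\le\delta,\qquad h_3^{-d/2}/n=\delta. \tag{8}
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^d)$, and $P_n$ for the empirical distribution. Operations on vectors are coordinatewise, with squared norms summed. We use the following standard facts about piecewise polynomial projections:

- The $\Pi_j$ are uniformly bounded on $L^\infty$, and $\iint K_j^2\le C2^{jd}$.
- $\|(I-\Pi_j)u\|_\infty\le C2^{-j\nu}\|u\|_{C^\nu}$ for $0\le\nu\le d$.
- $\Pi_j$ commutes with multiplication by a function that is constant on its cubes.

For a function $\phi$ of $X$ and $y=0,1$, put
$$
F_y\phi(w):=\sum_af(w,a,y)E\{\phi(X)\mid W=w,A=a,Y=y\}.
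$$
Let $\mathcal G$ be the span of the coordinates of all $\Psi_\theta$ and $\Phi_\theta$. These are polynomials in $\theta$, so $\mathcal G$ is finite-dimensional. Fix a basis and let $\|\phi\|_{\mathcal G}$ be the Euclidean norm of the coefficients of $\phi$. The maps $\theta\mapsto\Psi_\theta$ and $\theta\mapsto\Phi_\theta$ are bounded and Lipschitz on $\Theta$ in this norm.

Each element of $\mathcal G$ is a finite sum of terms $u(w)\chi(s)1(A=a,Y=y)$ with $u$ smooth and $\chi$ bounded. Also $F_1\Phi_{\theta_0}=e\sum_af(\cdot,a,1)m(\cdot,a,1)$. Conditions M2–M4 therefore give
$$
\|F_1\phi\|_{C^\kappa}\le C\|\phi\|_{\mathcal G},\qquad \|F_1\Phi_{\theta_0}\|_{C^d}+\|p\|_{C^d}+\|\omega\|_{C^\gamma}\le C. \tag{9}
$$
The squared norm of a linear or bilinear form on $\mathcal G$ is at most the sum of its squared values on basis elements. Second-moment bounds for such random forms thus hold uniformly over the unit ball. This allows us to evaluate them at estimated parameters without sample splitting.

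The first lemma is a bias and variance calculation of the kind used for second-order influence functions (Robins et al., 2008).

**Lemma 3.** *Let $v$ be bounded and constant on dyadic cubes of side $2^{-j}$. For $\phi\in\mathcal G$,*
$$
\mathbb U_j(v\phi)=P_X(\omega v\phi)-\langle vF_1\phi,(I-\Pi_j)\omega\rangle+(P_n-P)\Lambda_j(v\phi)+Z_j\phi,
$$
*where*
$$
\Lambda_j\phi:=\{Y\Pi_j\omega+(1-Y)R\,\Pi_jp\}\phi+(1-Y)\{R\,\Pi_jF_1\phi+\Pi_j(\pi F_0\phi)\}.
$$
*The suprema of the last two terms over $\|\phi\|_{\mathcal G}\le1$ have second moments at most $C/n$ and $C(2^{jd}/n^2+2^{-2jd})$, respectively. The constant depends on $v$ only through its bound.*

*Proof.* Conditioning on the covariates of the two observations gives
$$
E\,\mathbb U_j(v\phi)=\langle vF_1\phi,\Pi_j\omega\rangle+\langle v\pi F_0\phi,\Pi_jp\rangle.
$$
Replacing $\Pi_j$ by $I$ in this expression gives $P_X(\omega v\phi)$. By (9), the replacement changes the second term by at most $C2^{-jd}\|\phi\|_{\mathcal G}$. We include this error in $Z_j\phi$.

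The function $\Lambda_j(v\phi)$ is the sum of the two conditional means of the kernel given one argument. It is bounded by $C\|\phi\|_{\mathcal G}$ and gives the linear term of the Hoeffding decomposition. The degenerate term has variance at most $Cn^{-2}\|\phi\|_{\mathcal G}^2\iint K_j^2$. ∎

**Lemma 4.** *We have $E|\hat\theta-\theta_0|^2\le C\epsilon^2$.*

*Proof.* The definitions of $Q$, $r$ and $\mu$ give $E(\Psi_{\theta_0}\mid W)=0$. Hence $P_X(\omega\Psi_\theta)=-\Gamma(\theta-\theta_0)$ for a bounded block triangular matrix $\Gamma$. Its diagonal blocks are $E(\omega A\,bb^\top)$, twice, and $E\{\omega(1-A)ee^\top\}$. By M1–M3, $\Gamma^{-1}$ is bounded.

The bias term in Lemma 3 satisfies
$$
|\langle(I-\Pi_{j_1})F_1\phi,(I-\Pi_{j_1})\omega\rangle|\le Ch_1^\sigma\|\phi\|_{\mathcal G}.
$$
By (1) and (8), the variable $N:=\sup_\theta|\mathbb U_{j_1}\Psi_\theta-P_X(\omega\Psi_\theta)|$ therefore has $EN^2\le C\epsilon^2$. Comparing the criterion at $\hat\theta$ and $\theta_0$ gives $|\Gamma(\hat\theta-\theta_0)|\le2N$. ∎

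Define the seminorm $\|\cdot\|_T$ by
$$
\|u\|_T^2:=\langle u,Tu\rangle=\sum_{j=j_3+1}^{j_2}\lambda_j\|(\Pi_j-\Pi_{j-1})u\|^2.
$$

**Lemma 5.** *We have $E|\tilde\theta-\theta_0|^2\le C\epsilon^2$ and $E\|F_1\Phi_{\tilde\theta}\|_T^2\le C\delta^2$.*

*Proof.* If $\kappa\ge\gamma$, then $T=0$ and $\tilde\theta=\hat\theta$. Suppose that $\kappa<\gamma$, so that $\tau=2\kappa$. Since $4\gamma<d$, equation (1) gives
$$
\iint T^2\le C\sum_{j=j_3+1}^{j_2}\lambda_j^22^{jd}\le Ch_2^{4\gamma-d}=C(n\delta^2/\epsilon)^2. \tag{10}
$$
Each summand obeys the same bound. By (8),
$$
\max_j\lambda_j\le C(n\delta^2/\epsilon)h_3^{d/2}\le Cn\delta^2. \tag{11}
$$
Write $x(\theta):=\|F_1\Phi_\theta\|_T$. Equations (8), (9) and (11) imply
$$
x(\theta_0)^2\le Cn\delta^2\|(I-\Pi_{j_3})F_1\Phi_{\theta_0}\|^2\le Cn\delta^2h_3^{2d}\le C\delta^2.
$$

The Hoeffding decomposition of the first term of (2) is
$$
x(\theta)^2+2(P_n-P)\{Y\Phi_\theta^\top TF_1\Phi_\theta\}+Z(\Phi_\theta,\Phi_\theta),
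$$
where the degenerate part $Z$ is bilinear. We bound the two random terms.

By (11), $\|Tu\|^2\le Cn\delta^2\|u\|_T^2$. Expand $\Phi_\theta$ in the basis of $\mathcal G$. Expand $F_1\Phi_\theta$ in a $T$-orthonormal basis of $F_1\mathcal G$ modulo the null space of $T$. The linear term is then at most $N_1x(\theta)$ in absolute value, for all $\theta$, where $EN_1^2\le C\delta^2$.

By (10) and bilinearity, for all $\theta$,
$$
|Z(\Phi_\theta,\Phi_\theta)-Z(\Phi_{\theta_0},\Phi_{\theta_0})|\le N_2|\theta-\theta_0|,\qquad EN_2^2\le C\delta^4/\epsilon^2.
$$

Let $\lambda:=h_2^{2\sigma}=\delta^2/\epsilon^2$. Comparing (2) at $\tilde\theta$ and $\theta_0$ gives
$$
x(\tilde\theta)^2+\lambda|\tilde\theta-\hat\theta|^2\le x(\theta_0)^2+N_1\{x(\tilde\theta)+x(\theta_0)\}+N_2|\tilde\theta-\theta_0|+\lambda|\hat\theta-\theta_0|^2.
$$
Now use $|\tilde\theta-\hat\theta|^2\ge\frac12|\tilde\theta-\theta_0|^2-|\hat\theta-\theta_0|^2$ and Young's inequality to obtain
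$$
x(\tilde\theta)^2+\lambda|\tilde\theta-\theta_0|^2\le C\big\{x(\theta_0)^2+N_1^2+N_2^2/\lambda+\lambda|\hat\theta-\theta_0|^2\big\}.
$$
By the bounds above and Lemma 4, each term on the right has expectation at most $C\delta^2$. ∎

**Proof of Theorem 2(a).** Write $\theta(\eta):=(\tilde\alpha,\tilde\beta,\eta)$. We expand $M_n(\eta)$ by Lemma 3, uniformly over $|\eta|\le L+1$.

*The main term.* For any $\theta$, the definition of $r$ gives
$$
E(\varphi_\theta\mid W)=(\eta_0-\eta)^\top e+E\{(\beta^\top b-r)(Q-\alpha^\top b)\mid W,A=1\}.
$$
Let $\Sigma_n:=E(\omega v_nee^\top)$, whose inverse is bounded. Then
$$
P_X(\omega v_n\Phi_{\theta(\eta)})=-\Sigma_n(\eta-\eta_0)+O(|\tilde\theta-\theta_0|^2).
$$

*The bias term.* Put $u:=F_1\Phi_{\tilde\theta}$. The difference
$$
F_1\Phi_{\theta(\eta)}-u=-2f(\cdot,0,1)ee^\top(\eta-\tilde\eta)
$$
is bounded in $C^d$, so it contributes $O(h_3^d)$. For $u$ itself, split $I-\Pi_{j_3}$ at level $j_2$. Multiplication by $v_n$ commutes with $\Pi_j$ for $j\ge j_3$. The Cauchy–Schwarz inequality gives
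$$
|\langle v_nu,(\Pi_{j_2}-\Pi_{j_3})\omega\rangle|\le C\sum_{j=j_3+1}^{j_2}2^{-j\gamma}\|(\Pi_j-\Pi_{j-1})u\|\le C\|u\|_T.
$$
Writing $u=F_1(\Phi_{\tilde\theta}-\Phi_{\theta_0})+F_1\Phi_{\theta_0}$ and using (9),
$$
|\langle v_nu,(I-\Pi_{j_2})\omega\rangle|\le C\big(h_2^\sigma|\tilde\theta-\theta_0|+h_2^d\big).
$$

*The augmentation.* Let $\phi_n:=v_nm_ne$. Then
$$
E\,\mathbb V_{j_3}\phi_n=\langle\pi F_0\phi_n,(I-\Pi_{j_3})p\rangle-\langle(I-\Pi_{j_3})F_0\phi_n,\omega\rangle=O(h_3^d),
$$
because $F_0\phi_n$ is bounded in $C^d$ on each cube. The degenerate part of $\mathbb V_{j_3}\phi_n$ has variance at most $C\delta^2$. Its linear part is $(P_n-P)\Lambda_n'$, where
$$
\Lambda_n':=(1-Y)\{(\Pi_{j_3}\omega-R\,\Pi_{j_3}p)\phi_n+R\,\Pi_{j_3}F_0\phi_n-\Pi_{j_3}(\pi F_0\phi_n)\}
$$
is uniformly bounded.

Collecting these terms and applying Lemma 5, (1) and (8), we obtain
$$
M_n(\eta)=-\Sigma_n(\eta-\eta_0)+(P_n-P)\{\Lambda_{j_3}(v_n\Phi_{\theta(\eta)})+\Lambda_n'\}+\mathrm{Rem}_n(\eta), \tag{12}
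$$
with $E\sup_\eta|\mathrm{Rem}_n(\eta)|\le C\delta$. The supremum of the norm of the middle term has expectation at most $Cn^{-1/2}$. Since $|M_n(\eta^+)|\le|M_n(\eta_0)|$, it follows that $E|\eta^+-\eta_0|\le C(n^{-1/2}+\delta)$. Finally,
$$
\psi_n^+-\psi=(P_n-P)\mu+(P_ne)^\top(\eta^+-\eta_0), \tag{13}
$$
which proves (a). ∎

**Proof of Theorem 2(b).** Now $\delta=o(n^{-1/2})$ and $\Sigma_n\to\Sigma:=E(ee^\top)$. By Lemma 5 and the proof of (a), $\theta(\eta^+)\to\theta_0$ in probability.

The map $M_n$ is affine, and (12) shows that its slope is $-\Sigma+o_{\rm p}(1)$. With probability tending to one, this slope is invertible and $\eta^+$ is an interior minimizer. On that event $M_n(\eta^+)=0$. Replacing $\theta(\eta^+)$ by $\theta_0$ in the middle term of (12) costs $o_{\rm p}(n^{-1/2})$, by Lemma 3. Thus
$$
\eta^+-\eta_0=\Sigma^{-1}(P_n-P)\{\Lambda_{j_3}(v_n\Phi_{\theta_0})+\Lambda_n'\}+o_{\rm p}(n^{-1/2}).
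$$

Let $\bar m(w):=E(\varphi\mid W=w,Y=0)$. Since $E(\varphi\mid W)=0$, we have $F_0\varphi=p\bar m=-F_1\varphi$. The operators $\Pi_{j_3}$ are contractions that converge strongly to $I$ in $L^2$, and all functions involved are uniformly bounded. Hence, in $L^2(P)$,
$$
\Lambda_{j_3}(v_n\Phi_{\theta_0})\to e\Big\{\frac R{g_R}\varphi+\Big(1-\frac R{g_R}\Big)\bar m\Big\},\qquad
\Lambda_n'\to e\Big(1-\frac R{g_R}\Big)(m-\bar m).
$$
The limits sum to $e\{D(P)-\mu+\psi\}$. By Chebyshev's inequality, substituting this limit costs another $o_{\rm p}(n^{-1/2})$.

Because $e$ contains the constant function, $(Pe)^\top\Sigma^{-1}e=1$. Equation (13) now gives $\psi_n^+-\psi=(P_n-P)D(P)+o_{\rm p}(n^{-1/2})$. Since $D(P)$ has mean zero, the proof is complete. ∎
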